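\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\id}{\mathrm{id}}
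\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{An Euler--Lagrange Equation for Optimal Skorokhod Embeddings with Differentiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study embeddings of a distribution $\nu$ into a one-dimensional Brownian motion, started at the origin, that maximize a path-dependent reward. The reward is locally Lipschitz under deformations of the path in space and time, and its polynomial growth is matched by a moment of $\nu$. Our main result computes the dual optimizer from the primal one: up to an optimal stopping time, the integrand of every optimal dual martingale is a semimartingale whose two parts are projections of a generalized gradient of the reward. If the reward is differentiable, or has subgradients, at the optimally stopped paths, this is an explicit formula. In that case the dual optimizer is unique up to a linear term ($\nu$-a.e.\ and until the stopping time), whatever the support of $\nu$, and the embedding solves an Euler--Lagrange equation: an explicit functional of the stopped path depends only on the endpoint. This provides a path-dependent form of the variational condition found for cave-shaped barriers by Cox and Kinsley and by Beiglb\"ock, Nutz and Stebegg. If the reward is also lower semicontinuous in time, we obtain a necessary and sufficient test for optimality, and if it is semiconvex, a stability estimate with sharp exponent. The proofs use exact variations of an embedding, obtained by reweighting its paths and recomputing the martingale.
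\end{abstract}

\section{Introduction}

Let $B$ be a Brownian motion and $\nu$ a centered distribution on the line. A solution of Skorokhod's embedding problem~\cite{Sk} is a possibly randomized stopping time $\tau$, small in a suitable sense, such that $B_\tau$ has law $\nu$. We write $\cR(\nu)$ for the set of solutions; see~\cite{Ob} for the many known constructions. Given a reward $G_t$ depending on the path up to time $t$, the optimal Skorokhod embedding problem asks for those $\tau\in\cR(\nu)$ that maximize $E[G_\tau]$. In its dual, one minimizes $\nu(\psi)=\int\psi\,d\nu$ over functions $\psi$ and local martingales $M=\int Z\,dB$ with $M+\psi(B)\ge G$. Since Hobson's work~\cite{Ho98,Ho11}, such a pair is read as a model-independent hedge of $G$, consisting of a static position $\psi$ in vanilla options and a dynamic position $Z$ in the underlying.

The general theory is modeled on optimal transport. Beiglb\"ock, Cox and Huesmann~\cite{BCH} proved duality (see also~\cite{GTT}) and a monotonicity principle that restricts the shape of optimal stopping rules. Beiglb\"ock, Nutz and Stebegg~\cite{BNS} showed that a relaxed dual problem has a solution for every nonnegative Borel reward of finite value. Ghoussoub, Kim and Palmer~\cite{GKP1,GKP2} obtained dual solutions in Sobolev classes under structural conditions on the reward, also in higher dimensions. These solutions are produced by compactness. Formulas for them have been found one reward at a time, for instance for the running maximum~\cite{Ho98}, for convex or concave functions of time~\cite{CW1,CW2} and for the local time~\cite{CGH}. We are not aware of a formula, or of a uniqueness theorem, that applies to a general class of path-dependent rewards.

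A related gap concerns the primal problem. The shape given by the monotonicity principle need not determine the optimizer: a distribution can be embedded by infinitely many of the two-sided ``cave'' barriers of~\cite{BCH}. Cox and Kinsley~\cite{CK1,CK2} discovered an integral condition which selects the optimal barrier in such a situation, and \cite[Theorem~6.5]{BNS} derived a similar one from dual attainment, for certain convex-concave functions of time. The authors of~\cite{BNS} suggest that conditions of this kind should hold for far more general embeddings. They also name the obstacle, which is the lack of a workable description of the perturbations of an embedding that preserve~$\nu$.

In classical transport, both matters are settled by one identity. For a differentiable cost $c$, an optimal map $T$ and a dual potential $\varphi$ satisfy $\nabla\varphi(x)=\nabla_xc(x,T(x))$; cf.~\cite{Br,GM}. Read in one direction, this computes the potential from the map. Read in the other, it is the Euler--Lagrange equation of the problem, stating that a certain vector field is a gradient. Our purpose is to establish the corresponding identity for Skorokhod embeddings.

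To describe it, displace a stopped path by a small function $\eta$ vanishing at both ends, and change its clock from $ds$ to $(1+\beta_s)\,ds$. Suppose that, to first order, $G_\tau$ changes by $\int_0^\tau\eta\,d\lambda+\int_0^\tau\beta_s\theta_s\,ds$. The measure $\lambda$ and the function $\theta$ depend on the whole stopped path. We prove in Theorem~\ref{th:main} that if $\tau$ is optimal, then the integrand of \emph{every} dual optimizer is
\begin{equation}\label{eq:introZ}
  Z_t=c-\Lambda_t-2\int_0^tE[\theta_s|\cF_s]\,dB_s,\qquad t<\tau,
\end{equation}
where $c$ is a constant and $\Lambda$ is the dual predictable projection of $\lambda$. The standing hypothesis is that $G$ is locally Lipschitz for these deformations, with growth of an order $p\ge2$ for which $\nu$ has a finite moment. No other condition is imposed on $\nu$, and $\tau$ need not be a hitting time. Formula~\eqref{eq:introZ} holds for every subgradient $(\lambda,\theta)$, and if no subgradient exists, it still holds for some generalized gradient in the sense of Clarke.

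When a subgradient exists, the dual optimizer is therefore unique up to the constant $c$, and the embedding satisfies the equation
\begin{equation}\label{eq:introEL}
  G_\tau-\int_0^\tau Z\,dB\quad\mbox{is a function of }B_\tau,
\end{equation}
which no longer involves the dual problem (Corollary~\ref{co:EL}). For rewards $g(t,B_t)$ that are Lipschitz in time and for exit times of open sets, we translate this into conditions on contour integrals (Proposition~\ref{pr:contour}). Along horizontal contours these are the integrals of~\cite{CK1,BNS}, while closed contours give conditions of a new type.

The key step is to overcome the obstacle mentioned above. We tilt the probability by a density $1+\eps F$, form the martingale $X_t=E^\eps[B_\tau|\cF_t]$ under the new measure, and run it on its own clock. The result is again a stopped Brownian motion, and its paths are small deformations of the original ones with \emph{the same endpoints}. If $\tau$ is non-randomized and $E[F|B_\tau]=0$, it embeds exactly $\nu$. An integration by parts shows that the derivative of the expected reward in $\eps$ is the covariance of $F$ with the random variable in~\eqref{eq:introEL}.

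Several ingredients have precedents. Embedding by conditional expectation and time change is due to Bass~\cite{Ba}, and trading a change of measure for a shift of the path is Bismut's route to integration by parts~\cite{Bi}. For Markovian rewards, the function $E_{t,x}[\partial_tg(\tau,B_\tau)]$ is central in~\cite{CW1,CK1}, and \cite[Lemma~6.7]{BNS} identifies it, for caves, with the time derivative of the value function. The link between time derivative and gamma for path-dependent functionals goes back to Dupire~\cite{Du}.

We draw three further consequences. If $G$ has subgradients and is lower semicontinuous in time, optimality of $\tau$ is equivalent to one unconstrained optimal stopping inequality whose data are computed from $\tau$ (Theorem~\ref{th:test}). Under a twist condition in the spirit of~\cite{GKP2}, and if $\nu$ has no atom at the origin, an optimal embedding is unique and non-randomized (Theorem~\ref{th:twist}). For semiconvex rewards, the formula is stable: applied to any non-randomized embedding, it approximates any dual element to within a constant times the square root of their duality gap (Theorem~\ref{th:stable}). This is a counterpart of the stability of Kantorovich potentials~\cite{DM23}, and complements the stability of the value studied in~\cite{Gu}.

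The scope of these results should be kept in mind. They concern one marginal and a one-dimensional Brownian motion started at a point, and they describe $M$ only up to the stopping time. Digital barrier payoffs and functions of the local time do not satisfy the Lipschitz condition. As with any first-order condition, \eqref{eq:introEL} alone does not imply optimality.

The paper is organized as follows. Section~\ref{se:setup} recalls the primal and dual problems. The formula is stated in Section~\ref{se:formula} and proved in Section~\ref{se:variations}, where the variations are constructed. Section~\ref{se:primal} treats the characterization and uniqueness of optimal embeddings, Section~\ref{se:stability} stability, and Section~\ref{se:barrier} exit times. Section~\ref{se:counter} gives counterexamples that delimit the results. Appendix~\ref{se:appendix} adapts the duality of~\cite{BNS} to rewards of either sign.

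\section{The Primal and Dual Problems}\label{se:setup}

We denote by $S$ the Polish space of stopped paths $f=(\omega,t)$, where $t\ge0$ and $\omega:[0,t]\to\R$ is continuous with $\omega_0=0$; see~\cite{BCH}. The size of a stopped path is
\[
  N(f)=1+\sqrt t+\|\omega\|_\infty .
\]
Let $(B,U)$ be the coordinates on $C_0(\R_+)\times[0,1]$ under the product $P$ of the Wiener and Lebesgue measures. We write $\F^B$ for the augmented filtration of $B$, and $\F=(\cF_t)$ for the augmented filtration in which $U$ is also known at time zero. Every $\F$-local martingale is the sum of its initial value and an integral with respect to $B$. A function $G$ on $S$ is identified with the process $G_t=G(\bB_t)$, where $\bB_t=(B|_{[0,t]},t)$. We call $G$ \emph{lower semicontinuous in time} if $t\mapsto G_t$ is lower semicontinuous along every path. Relations between processes hold up to evanescence.

Throughout, $p\ge2$ is fixed, $q=p/(p-1)$, and $\nu\ne\delta_0$ is a centered distribution with finite $p$-th moment. Let $\cR$ be the set of $\F$-stopping times with $E[\tau^{p/2}]<\infty$. The inequalities of Doob and Burkholder--Davis--Gundy (BDG) give
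\begin{equation}\label{eq:BDG}
  \|N_\tau\|_{L^p}\le C_p(1+\|B_\tau\|_{L^p}),\qquad\tau\in\cR.
\end{equation}
Let $\cR(\nu)=\{\tau\in\cR:B_\tau\sim\nu\}$ and let $\cT(\nu)$ be the subset of $\F^B$-stopping times, which we call non-randomized. By the same inequalities, these are the usual sets of embeddings with $E[\tau]<\infty$. Our basis entails no loss of generality: a Brownian motion on any filtered space, stopped at a finite stopping time, has the law of $\bB_\tau$ for some $\F$-stopping time $\tau$; cf.\ \cite[Theorem~3.8 and Lemma~3.11]{BCH}.

For a Borel function $G$ with $|G|\le\kappa N^p$, the primal problem is
\[
  \bS(G)=\sup_{\tau\in\cR(\nu)}E[G_\tau].
\]
Let $J$ be the smallest interval with $\nu(J)=1$. Choose compact intervals $J_n$ that contain $0$ in their interior and increase to $J$, and let $T_n$ be the time when $B$ first hits $\partial J_n$.

\begin{definition}\label{de:dual}
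The set $\cD(G)$ consists of the pairs $(M,\psi)$ where $\psi:\R\to(-\infty,\infty]$ is Borel, $\nu$-integrable and infinite outside $J$, and $M$ is a continuous $\F^B$-local martingale with $M_0=0$, such that
\[
  M+\psi(B)\ge G\quad\mbox{on }\cup_n[0,T_n]
\]
and, for some constant $C$, the process $M+CN^p$ is bounded below on each $[0,T_n]$. A \emph{dual optimizer} is a pair minimizing $\nu(\psi)$ over $\cD(G)$.
\end{definition}

For $G\ge0$ and $C=0$ this is \cite[Definition~4.1]{BNS}. Replacing $(M,\psi)$ by $(M-cB,\psi+c\,\id)$ changes neither membership in $\cD(G)$ nor $\nu(\psi)$, so uniqueness can only hold up to such a linear term. The next proposition collects what we need from~\cite{BCH,BNS}; it is derived in Appendix~\ref{se:appendix}.

\begin{proposition}\label{pr:duality}
Let $G:S\to\R$ be Borel with $|G|\le\kappa N^p$.
\begin{enumerate}
\item A dual optimizer exists, and it satisfies $\nu(\psi)=\bS(G)$.
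\item Let $(M,\psi)\in\cD(G)$. Then $\psi$ has a continuous minorant. If $\sigma\in\cR$ and $E[\psi(B_\sigma)^+]<\infty$, then $M+\psi(B)\ge G$ on $[0,\sigma]$ and $M_{\cdot\wedge\sigma}$ is a supermartingale closed by $M_\sigma\in L^1$. In particular, $E[G_\sigma]\le E[\psi(B_\sigma)]$.
\item If $G$ is upper semicontinuous, a primal optimizer exists. If $G$ is lower semicontinuous in time, then $\bS(G)=\sup_{\tau\in\cT(\nu)}E[G_\tau]$.
\end{enumerate}
\end{proposition}

We call $\tau\in\cR$ \emph{tight} for $(M,\psi)\in\cD(G)$ if $\psi(B_\tau)\in L^1$ and $E[G_\tau]=E[\psi(B_\tau)]$. By~(ii), this implies that
\begin{equation}\label{eq:tight}
  M_\tau+\psi(B_\tau)=G_\tau\quad\mbox{and}\quad M_{\cdot\wedge\tau}\mbox{ is a uniformly integrable martingale.}
\end{equation}
By (i), every primal optimizer is tight for every dual optimizer.

\section{A Formula for the Dual Optimizer}\label{se:formula}

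We begin with the deformations of a stopped path $f=(\omega,t)$. Let $V_t$ be the Banach space of pairs $v=(\eta,\alpha)$, where $\eta\in C([0,t])$ satisfies $\eta_0=\eta_t=0$ and $\alpha\in L^2([0,t])$, with norm $\|v\|=\|\eta\|_\infty+\|\alpha\|_2$. Here and below, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are norms in the time variable. Set
\[
  a_s=\int_0^s(1+\alpha_r)^2\,dr .
\]
We call $v$ \emph{admissible} for $f$ if $\omega+\eta$ is constant on every interval where $a$ is constant. There is then a unique $f^v=(\tilde\omega,a_t)\in S$ with
\[
  \tilde\omega(a_s)=\omega_s+\eta_s,\qquad0\le s\le t.
\]
This path ends at the same level as $f$. Every $v$ with $\alpha\ne-1$ a.e.\ is admissible, so that admissible pairs are dense in $V_t$. The following hypothesis is in force for the rest of the paper, except in Example~\ref{ex:holder} and the appendix.

\begin{assumption}\label{as:Lip}
The reward $G:S\to\R$ is Borel, $|G|\le\kappa N^p$, and for all $f\in S$ and all admissible $v,w$,
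\[
  |G(f^v)-G(f^w)|\le\kappa\,(N(f)+\|v\|+\|w\|)^{p-1}\|v-w\|.
\]
\end{assumption}

No regularity is required in the terminal level. We write $G^f:V_t\to\R$ for the continuous extension of $v\mapsto G(f^v)$. In questions of measurability, $V_t$ is identified with the separable space $V_1$ through the isometry $(\eta,\alpha)\mapsto(\eta(t\,\cdot),\sqrt t\,\alpha(t\,\cdot))$ for $t>0$, and $V_0=\{0\}$. The map $(f,v)\mapsto G^f(v)$ is Borel. Indeed, $(f,v)\mapsto f^v$ is continuous where $\alpha\ne-1$ a.e., and the general case is the limit obtained by adding $1/n$ to $\alpha$ on $\{\alpha=-1\}$.

An element $\zeta=(\lambda,\theta)$ of $V_t^*$ consists of a finite signed measure $\lambda$ on $(0,t)$ and a function $\theta\in L^2([0,t])$, with the pairing
\[
  \langle\zeta,v\rangle=\int\eta\,d\lambda+2\int_0^t\alpha_s\theta_s\,ds .
\]
The factor $2$ appears because the clock changes by $\beta\approx2\alpha$. Consider the directional derivatives of Dini and Clarke,
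\[
  d^-G(f;v)=\liminf_{\eps\downarrow0}\frac{G^f(\eps v)-G^f(0)}{\eps},\qquad
  d^\circ G(f;v)=\limsup_{\eps\downarrow0,\ w\to0}\frac{G^f(w+\eps v)-G^f(w)}{\eps}.
\]
Both are Borel and bounded in modulus by $\kappa N(f)^{p-1}\|v\|$, and the second is sublinear in $v$; cf.\ \cite[Section~2.1]{Cl}.

\begin{definition}
We call $\zeta$ a \emph{subgradient} at $f$ if $\langle\zeta,\cdot\rangle\le d^-G(f;\cdot)$, and a \emph{generalized gradient} if $\langle\zeta,\cdot\rangle\le d^\circ G(f;\cdot)$. A subgradient (generalized gradient) \emph{along} $\tau\in\cR$ is a weak*-measurable random element $\zeta$ that is a.s.\ a subgradient (generalized gradient) at $\bB_\tau$. We say that $G$ \emph{has Borel subgradients} if there is a weak*-Borel map $f\mapsto\zeta^f$ such that $\zeta^f$ is a subgradient at $f$ for all $f\in S$.
\end{definition}

Subgradients are generalized gradients. If $G^f$ is G\^ateaux differentiable at $0$ for $f=\bB_\tau$ a.s., the derivative is the unique subgradient along $\tau$.

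\begin{example}\label{ex:class}
Consider
\[
  G(f)=g\Big(t,\ \max\omega,\ \max(-\omega),\ \max_{r\le s\le t}(\omega_r-\omega_s),\ \int_0^t\phi(\omega_s)\,ds,\ \omega_t\Big).
\]
To obtain $G^f$, substitute $\omega+\eta$ for $\omega$, $(1+\alpha_s)^2ds$ for $ds$, and $a_t$ for the first argument. Suppose that $g$ is Borel and locally Lipschitz in its first five arguments, that $\phi$ is locally Lipschitz, and that $g$, $\phi$ and their local Lipschitz constants grow polynomially. Then Assumption~\ref{as:Lip} holds for large $p$. If, in addition, $\phi$ is $C^1$ and $g$ is $C^1$ in its first five arguments and nondecreasing in the three maxima, the chain rule gives Borel subgradients; for each maximum one uses the first point where it is attained.
\end{example}

Let $\zeta=(\lambda,\theta)$ be a generalized gradient along $\tau\in\cR$, extended by zero after $\tau$. Let $\Lambda$ be the dual predictable projection of $t\mapsto\lambda((0,t])$ and let $\Theta$ be the predictable projection of $\theta$, so that $\Theta_t=E[\theta_t|\cF_t]$ for a.e.\ $t$. We define
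\begin{equation}\label{eq:defM}
  Z^\zeta_t=-\Lambda_t-2\int_0^t\Theta_s\,dB_s,\qquad M^\zeta_t=\int_0^{t\wedge\tau}Z^\zeta_s\,dB_s .
\end{equation}

\begin{lemma}\label{le:proj}
The total variation of $\Lambda$, as well as $\|\Theta\|_2$ and $\|Z^\zeta\|_\infty$, belong to $L^q$, and $M^\zeta$ is a martingale with $\|M^\zeta\|_\infty\in L^1$. If $H,H'$ are predictable and $\|H\|_\infty+\|H'\|_2\in L^p$, then
\[
  E\int H\,d\lambda=E\int H\,d\Lambda,\qquad E\int H'\theta\,dt=E\int H'\Theta\,dt .
\]
\end{lemma}

\begin{proof}
We have $\|\zeta\|\le\kappa N_\tau^{p-1}\in L^q$. The claims on $\Lambda$ are standard properties of dual projections; cf.\ \cite[Chapter~VI]{DM}. The bound on $\Theta$ is Stein's inequality, which can be seen as follows. By BDG, $\int H'dB\mapsto E\int H'\theta\,dt$ is a bounded functional on a subspace of $L^p$, hence is represented by some $R\in L^q$. Writing $R=R_0+\int\Theta'dB$, we have $\|\Theta'\|_2\in L^q$ and $E\int H'\theta\,dt=E\int H'\Theta'dt$ for all $H'$, which also shows $\Theta'=\Theta$. Two more applications of BDG finish the proof, the last one using $\langle M^\zeta\rangle_\infty^{1/2}\le\|Z^\zeta\|_\infty\sqrt\tau\in L^1$.
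\end{proof}

We can now state the main result. Its proof is given in the next section.

\begin{theorem}\label{th:main}
Let $G$ satisfy Assumption~\ref{as:Lip} and let $(M,\psi)$ be a dual optimizer. There is a constant $c$ such that the following hold for every primal optimizer $\tau$, and more generally for every $\tau\in\cR$ that is tight for $(M,\psi)$.
\begin{enumerate}
\item There exists a generalized gradient $\zeta$ along $\tau$ such that $M=cB+M^\zeta$ on $[0,\tau]$.
\item If $\zeta$ is any subgradient along $\tau$, then $M=cB+M^\zeta$ on $[0,\tau]$.
\end{enumerate}
\end{theorem}

For $\tau\in\cR(\nu)$ and a subgradient $\zeta$ along $\tau$, we introduce the function
\begin{equation}\label{eq:defpsi}
  \psi^\zeta(x)=E[G_\tau-M^\zeta_\tau\,|\,B_\tau=x].
\end{equation}
It is defined $\nu$-a.e.\ and satisfies $\nu(\psi^\zeta)=E[G_\tau]$. Both $M^\zeta$ and $\psi^\zeta$ are computed from $\tau$ and the derivative of $G$ alone.

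\begin{corollary}\label{co:EL}
Let $\tau$ be a primal optimizer and $\zeta$ a subgradient along $\tau$. Then $\tau$ solves the Euler--Lagrange equation
\begin{equation}\label{eq:EL}
  G_\tau-M^\zeta_\tau=\psi^\zeta(B_\tau)\quad\mbox{a.s.},
\end{equation}
and $G-M^\zeta\le\psi^\zeta(B)$ on $[0,\tau]$ for a suitable version of $\psi^\zeta$. Every dual optimizer $(M,\psi)$ satisfies, for some $c\in\R$,
\[
  \psi=\psi^\zeta-c\,\id\quad\nu\mbox{-a.e.},\qquad M=M^\zeta+cB\quad\mbox{on }[0,\tau].
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}(ii) and~\eqref{eq:tight}, any dual optimizer satisfies $G_\tau-M^\zeta_\tau=\psi(B_\tau)+cB_\tau$. Thus $\psi+c\,\id$ is a version of $\psi^\zeta$, and the inequality follows from Proposition~\ref{pr:duality}(ii).
\end{proof}

In particular, the dual optimizer is unique in this sense for every upper semicontinuous reward with Borel subgradients. By contrast, potentials in classical transport can fail to be unique when the supports are disconnected. Part~(i) of the theorem gives information even if no derivative exists.

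\begin{corollary}\label{co:greeks}
Let $\tau$ and $(M,\psi)$ be primal and dual optimizers. On $[0,\tau]$ we have $M=\int Z\,dB$ for a semimartingale $Z$ with $\|Z\|_\infty\in L^q$. Moreover:
\begin{enumerate}
\item If $G^f(\eta,\alpha)$ is independent of $\alpha$ and $\ell$-Lipschitz in $\eta$ for all $f$, then $Z$ can be chosen of finite variation, with expected total variation at most $\ell$.
\item If $G_t=g(t,B_t)$ and $g$ is $\ell$-Lipschitz in $t$, then one can choose $Z=c+\int\Gamma\,dB$ with $|\Gamma|\le2\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $Z=c+Z^\zeta$ from Theorem~\ref{th:main}(i). In case (i) we have $d^\circ G(f;v)\le\ell\|\eta\|_\infty$, so that $\theta=0$ and $\lambda$ has total variation at most $\ell$. In case (ii) we have $d^\circ G(f;v)\le2\ell\,|\int\alpha\,ds|$, so that $\lambda=0$ and $|\theta|\le\ell$.
\end{proof}

\begin{example}
Two classical hedges are instances of~\eqref{eq:defM}. If $G_t=g(t)$ with $g\in C^1$, then $\lambda=0$ and $\theta_s=g'(\tau)$, and hence
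\[
  Z^\zeta_t=-2\int_0^tE[g'(\tau)|\cF_s]\,dB_s,\qquad t\le\tau.
\]
For the embeddings of Root and Rost this is the strategy of~\cite{CW1,CW2}. Next, let $G_t=g(\bar B_t)$, where $\bar B$ is the running maximum and $g\in C^1$ is nondecreasing, and let $\nu$ have a positive continuous density on a compact interval. The Az\'ema--Yor embedding is $\tau=\inf\{t:B_t\le\beta(\bar B_t)\}$, where $\beta$ is the inverse of the barycenter function. We have $\theta=0$ and $\lambda=g'(\bar B_\rho)\delta_\rho$, where $\rho$ is the time of the maximum. The submartingale $P(\rho\le t|\cF_t)=(\bar B_t-B_t)/(\bar B_t-\beta(\bar B_t))$, $t\le\tau$, has compensator $\int d\bar B/(\bar B-\beta(\bar B))$. This gives the strategy of~\cite{Ho98},
\[
  Z^\zeta_t=-\int_0^{\bar B_t}\frac{g'(m)}{m-\beta(m)}\,dm,\qquad t\le\tau .
\]
\end{example}

\section{Variations of an Embedding}\label{se:variations}

Fix $\tau\in\cR$. Let $\cA$ be the vector space of bounded $\cF_\tau$-measurable random variables $F$ with
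\[
  E[F]=0\qquad\mbox{and}\qquad E[FB_\tau|U]=0 .
\]
Given $F\in\cA$, write $F_t=E[F|\cF_t]=F_0+\int_0^tb\,dB$ and
\[
  K_t=E[FB_\tau|\cF_t]-F_tB_t,\qquad0\le t\le\tau .
\]
The process $K$ is continuous with $K_0=K_\tau=0$, and the product rule shows that
\begin{equation}\label{eq:dK}
  dK_t=k_t\,dB_t-b_t\,dt
\end{equation}
for a predictable process $k$. Hence $v^F:=(K,k)$ is a random element of $V_\tau$, depending linearly on $F$. It is the direction in which the paths move when they are reweighted by $F$.

\begin{proposition}\label{pr:variation}
Let $F\in\cA$ with $|F|\le1$. For $|\eps|\le1/2$ there exists $\tau^\eps\in\cR$ such that the law of $B_{\tau^\eps}$ is the law of $B_\tau$ under $(1+\eps F)P$, and
\begin{equation}\label{eq:expansion}
  \Big|E[G_{\tau^\eps}]-E\big[G^{\bB_\tau}(\eps v^F)\big]-\eps E[FG_\tau]\Big|\le C\eps^2 .
\end{equation}
Moreover, $E[\|v^F\|^p]\le C$. The constant $C$ depends only on $p$, $\kappa$ and $E[|B_\tau|^p]$.
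\end{proposition}

The construction is postponed to Section~\ref{se:construction}. The next lemma is the integration by parts that produces~\eqref{eq:defM}.

\begin{lemma}\label{le:IBP}
If $\zeta$ is a generalized gradient along $\tau$ and $F\in\cA$, then
\[
  E[\langle\zeta,v^F\rangle]=-E[FM^\zeta_\tau].
\]
\end{lemma}

\begin{proof}
Write $Z=Z^\zeta$. By~\eqref{eq:defM} and~\eqref{eq:dK}, the finite variation part of $KZ$ on $[0,\tau]$ has differential $-K\,d\Lambda-Zb\,dt-2k\Theta\,dt$, and that of $F_tM^\zeta_t$ has differential $Zb\,dt$. Therefore
\[
  K_tZ_t+F_tM^\zeta_t+\int_0^tK\,d\Lambda+2\int_0^tk\Theta\,ds,\qquad t\le\tau,
\]
is a local martingale starting at zero. Its supremum is integrable by H\"older's inequality, Lemma~\ref{le:proj} and $\|v^F\|\in L^p$. We take expectations at time $\tau$, where $K$ vanishes, and use Lemma~\ref{le:proj} to replace $(\Lambda,\Theta)$ by $(\lambda,\theta)$.
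\end{proof}

\begin{remark}
Let $\tau\in\cT(\nu)$. Every bounded $\cF^B_\tau$-measurable $F$ with $E[F|B_\tau]=0$ belongs to $\cA$, and the corresponding $\tau^\eps$ embed $\nu$ exactly. If $G$ is G\^ateaux differentiable along $\tau$ with derivative $\zeta$, the two results above give
\[
  \frac{d}{d\eps}\Big|_{\eps=0}E[G_{\tau^\eps}]=E[F(G_\tau-M^\zeta_\tau)].
\]
Thus \eqref{eq:EL} states precisely that $\tau$ is stationary along all these curves in $\cR(\nu)$.
\end{remark}

\begin{lemma}\label{le:orth}
Let $R$ be integrable and $\cF_\tau$-measurable, with $E[R]=0$ and $E[FR]=0$ for all $F\in\cA$. Then $R=\gamma B_\tau$ for a $\sigma(U)$-measurable random variable $\gamma$.
\end{lemma}

\begin{proof}
Let $e=E[|B_\tau|\,|U]$ and $\gamma=E[R\sgn(B_\tau)|U]/e$, with $0/0:=0$. Then $E[|\gamma B_\tau|]\le E[|R|]$. For a bounded $\cF_\tau$-measurable $H$, the random variable
\[
  F=H-\sgn(B_\tau)\,E[HB_\tau|U]/e
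\]
is bounded and satisfies $E[FB_\tau|U]=0$. As $E[B_\tau|U]=0$, we have $F-E[F]\in\cA$. It follows that $E[FR]=0$, which reads $E[HR]=E[H\gamma B_\tau]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\tau$ be tight for $(M,\psi)$. The claims are void if $\tau=0$ a.s., so we assume that $P\{\tau>0\}>0$.

\emph{Step 1: a first-order inequality.} Let $F\in\cA$ with $|F|\le1$ and let $0<\eps\le1/2$. Proposition~\ref{pr:duality}(ii) applies to $\tau^\eps$, and with~\eqref{eq:tight} it gives
\[
  E[G_{\tau^\eps}]\le E[(1+\eps F)\psi(B_\tau)]=E[G_\tau]+\eps E[F(G_\tau-M_\tau)].
\]
In view of~\eqref{eq:expansion}, we obtain
\[
  E\left[\frac{G^{\bB_\tau}(\eps v^F)-G^{\bB_\tau}(0)}{\eps}\right]\le-E[FM_\tau]+C\eps .
\]
The quotients are dominated by $\kappa(N_\tau+\|v^F\|)^p\in L^1$. Fatou's lemma and positive homogeneity yield
\begin{equation}\label{eq:firstorder}
  E[d^-G(\bB_\tau;v^F)]\le-E[FM_\tau]\qquad\mbox{for all }F\in\cA .
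\end{equation}

\emph{Step 2: linearization.} We claim that
\begin{equation}\label{eq:linear}
  E[\langle\zeta,v^F\rangle]=-E[FM_\tau]\qquad\mbox{for all }F\in\cA
\end{equation}
holds for every subgradient and for some generalized gradient $\zeta$ along $\tau$. For a subgradient, \eqref{eq:firstorder} gives the inequality ``$\le$'', and equality follows on replacing $F$ by $-F$.

To construct the generalized gradient, take $w=-\eps v$ in the definition of $d^\circ G$ to see that $-d^-G(f;-v)\le d^\circ G(f;v)$. Applying~\eqref{eq:firstorder} to $-F$, we find
\[
  -E[FM_\tau]\le\Phi(v^F),\qquad\mbox{where}\quad\Phi(v):=E[d^\circ G(\bB_\tau;v)].
\]
Here $\Phi$ is a continuous sublinear functional on the space $L^p(\{\tau>0\};V_1)$. If $v^F=0$, the inequality for $\pm F$ shows that $E[FM_\tau]=0$. Thus $v^F\mapsto-E[FM_\tau]$ is a well-defined linear functional, and by the Hahn--Banach theorem it has a linear extension dominated by $\Phi$. Since $V_1$ is separable, this extension has the form $v\mapsto E[\langle\zeta,v\rangle]$ for a weak*-measurable $\zeta$ with $\|\zeta\|\in L^q$; cf.\ \cite[Chapter~VII]{IT}. We test the domination with $v=\mathbf 1_Aw$, for events $A$ and for $w$ in a countable dense subset of $V_1$. This shows that $\langle\zeta,\cdot\rangle\le d^\circ G(\bB_\tau;\cdot)$ a.s., and the claim follows.

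\emph{Step 3: identification.} Let $\zeta$ be as in~\eqref{eq:linear}. By Lemma~\ref{le:IBP}, the centered random variable $R=M_\tau-M^\zeta_\tau$ is orthogonal to $\cA$, so that $R=\gamma B_\tau$ by Lemma~\ref{le:orth}. Both $M_{\cdot\wedge\tau}$ and $M^\zeta$ are uniformly integrable martingales, and conditioning gives
\[
  M=\gamma B+M^\zeta\quad\mbox{on }[0,\tau].
\]
It remains to replace $\gamma$ by a constant. The random variable $c=\limsup_nn\langle M,B\rangle_{1/n}$ depends only on $M$. As $M$ is $\F^B$-adapted, $c$ is a.s.\ constant by Blumenthal's zero-one law. On $\{\tau>0\}$ we have $\langle M,B\rangle_t=\gamma t+\int_0^tZ^\zeta ds$ for small $t$, and $Z^\zeta$ is right-continuous with $Z^\zeta_0=0$. Hence $\gamma=c$ on $\{\tau>0\}$; in particular, $c$ is finite. On $\{\tau=0\}$ the value of $\gamma$ is irrelevant. \qed

\subsection{Proof of Proposition~\ref{pr:variation}}\label{se:construction}

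We write $C$ for constants that depend only on $p$, $\kappa$ and $E[|B_\tau|^p]$.

\emph{Step 1: the new stopping time.} The measure $Q=(1+\eps F)P$ is a probability whose density lies in $[1/2,3/2]$. By Bayes' formula, for $t\le\tau$,
\[
  X_t:=E^Q[B_\tau|\cF_t]=\frac{B_t+\eps E[FB_\tau|\cF_t]}{1+\eps F_t}=B_t+\eps\eta^\eps_t,\qquad\eta^\eps_t:=\frac{K_t}{1+\eps F_t}.
\]
In particular, $X$ is continuous, $X_0=0$ and $X_\tau=B_\tau$. It\^o's formula and~\eqref{eq:dK} give
\[
  \langle X\rangle_t=\int_0^t(1+\eps\alpha^\eps_s)^2ds,\qquad\alpha^\eps_t:=\frac{k_t}{1+\eps F_t}-\frac{\eps K_tb_t}{(1+\eps F_t)^2}.
\]
The inequalities of Doob and BDG under $Q$ show that
\begin{equation}\label{eq:bracket}
  E[\langle X\rangle_\tau^{p/2}]\le2E^Q[\langle X\rangle_\tau^{p/2}]\le C .
\end{equation}

Set $X=B$ after $\tau$. Since $F$ is $\cF_\tau$-measurable, $X$ is a continuous $Q$-local martingale with $\langle X\rangle_\infty=\infty$. By the theorem of Dambis, Dubins and Schwarz, $X=W_{\langle X\rangle}$ for a $Q$-Brownian motion $W$ in the time-changed filtration, and $\sigma=\langle X\rangle_\tau$ is a stopping time of that filtration. Put $v^\eps=(\eta^\eps,\alpha^\eps)\in V_\tau$. The relation $X=W_{\langle X\rangle}$ says that $\eps v^\eps$ is admissible for $\bB_\tau$ and that
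\[
  (W|_{[0,\sigma]},\sigma)=(\bB_\tau)^{\eps v^\eps}.
\]
Let $\tau^\eps$ be an $\F$-stopping time such that $\bB_{\tau^\eps}$ has the $Q$-law of this stopped path. Then $\tau^\eps\in\cR$ by~\eqref{eq:bracket}, the law of $B_{\tau^\eps}$ is the $Q$-law of $W_\sigma=B_\tau$, and
\begin{equation}\label{eq:exact}
  E[G_{\tau^\eps}]=E\big[(1+\eps F)\,G^{\bB_\tau}(\eps v^\eps)\big].
\end{equation}

\emph{Step 2: size of the deformation.} With norms taken over $[0,\tau]$, let
\[
  \Xi=\|K\|_\infty+\|k\|_2+\|Kb\|_2 .
\]
We claim that $E[\Xi^p]\le C$. The first term is handled by Doob's inequality. For the other two, note that
\[
  (1+\eps F_t)^2\alpha^\eps_t=k_t+\eps(k_tF_t-K_tb_t).
\]
For $\eps=\pm1/2$ we have $\|\alpha^\eps\|_2\le2(\langle X\rangle_\tau^{1/2}+\sqrt\tau)$, which is bounded in $L^p$ by~\eqref{eq:bracket} and~\eqref{eq:BDG}. Adding and subtracting the identities for these two values of $\eps$, we bound $\|k\|_2$ and $\|kF_\cdot-Kb\|_2$ in $L^p$, and the claim follows. From the definitions of $\eta^\eps$ and $\alpha^\eps$ we read off that
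\[
  \|v^F\|\le\Xi,\qquad\|v^\eps-v^F\|\le4|\eps|\,\Xi .
\]

\emph{Step 3: the expansion.} Assumption~\ref{as:Lip} now gives
\begin{align*}
  |G^{\bB_\tau}(\eps v^\eps)-G^{\bB_\tau}(\eps v^F)|&\le C\eps^2(N_\tau+\Xi)^p,\\
  |G^{\bB_\tau}(\eps v^F)-G_\tau|&\le C|\eps|(N_\tau+\Xi)^p .
\end{align*}
Inserting these bounds in~\eqref{eq:exact} proves~\eqref{eq:expansion}. \qed

\section{Characterization and Uniqueness of Optimal Embeddings}\label{se:primal}

In~\cite{BNS}, an embedding is shown to be optimal by exhibiting a dual element for which it is tight. Corollary~\ref{co:EL} says that there is only one candidate for the static part of that element. Since $\psi^\zeta$ is defined only $\nu$-a.e., we first single out a version. For $\psi\in L^1(\nu)$ and $x$ in the interior of $J$, let
\[
  \psi_*(x)=\lim_{r\downarrow0}\ \essinf_{|y-x|<r}\psi(y),
\]
where the essential infimum refers to $\nu$ and equals $\infty$ on nullsets. Set $\psi_*=\psi$ at endpoints that belong to $J$ (these are atoms of $\nu$) and $\psi_*=\infty$ outside $J$. Then $\psi_*$ is Borel, depends only on the equivalence class of $\psi$, and satisfies $\psi_*\le\psi$ $\nu$-a.e.

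\begin{theorem}\label{th:test}
Let $G$ satisfy Assumption~\ref{as:Lip} and be lower semicontinuous in time. Let $\tau\in\cR(\nu)$ and let $\zeta$ be a subgradient along $\tau$. Then $\tau$ is optimal if and only if
\begin{equation}\label{eq:test}
  E[G_\sigma]\le E[\psi^\zeta_*(B_\sigma)]\qquad\mbox{for all }\sigma\in\cR\mbox{ with }E[\psi^\zeta_*(B_\sigma)^+]<\infty .
\end{equation}
\end{theorem}

The stopping times in~\eqref{eq:test} have no prescribed marginal, so the test is a standard optimal stopping problem. The proof uses the following lemma.

\begin{lemma}\label{le:version}
If $G$ is lower semicontinuous in time and $(M,\psi)\in\cD(G)$, then $(M,\psi_*)\in\cD(G)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{pr:duality}(ii) and its proof, $\psi$ has a continuous minorant with growth of order $p$. This also minorizes $\psi_*$, so that $\psi_*>-\infty$ and $\psi_*\in L^1(\nu)$. By the optional section theorem, it remains to show $M_\sigma+\psi_*(B_\sigma)\ge G_\sigma$ for every $\F^B$-stopping time $\sigma\le T_n$.

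Choose a countable set $I\subseteq\{\psi<\infty\}$ such that the graph of $\psi|_I$ is dense in the graph of $\psi|_{\{\psi<\infty\}}$. For $y<z$ in $I$, let $\rho$ be the first time $t\ge\sigma$ with $B_t\notin(y,z)$. Then $\rho\le T_m$ for large $m$, and $M_{\cdot\wedge T_m}$ is a supermartingale because $N_{T_m}\in L^p$. On $\{y\le B_\sigma\le z\}$ we deduce
\begin{equation}\label{eq:chord}
  M_\sigma\ge E[G_\rho-\psi(B_\rho)|\cF_\sigma]=g_{y,z}(\bB_\sigma)-\frac{z-B_\sigma}{z-y}\psi(y)-\frac{B_\sigma-y}{z-y}\psi(z).
\end{equation}
Here $g_{y,z}(f)$ is the expected reward when $f$ is continued by a Brownian motion until it leaves $(y,z)$. Outside a nullset, the inequality between the outer terms of~\eqref{eq:chord} holds for all $y<z$ in $I$ simultaneously.

Fix a path outside that nullset and let $x=B_\sigma$. We may assume that $x$ is interior to $J$ and $\psi_*(x)<\infty$, the other cases being clear. There are $y_j\in I$ with $y_j\to x$ and $\limsup\psi(y_j)\le\psi_*(x)$. Passing to a subsequence, we may suppose by symmetry that $y_j\le x$. As $\nu$ charges $(x,\infty)$, there is $z\in I$ with $z>x$. The exit time from $(y_j,z)$ of a Brownian motion started at $x$ tends to zero a.s. Lower semicontinuity, the bound $|G|\le\kappa N^p$ and Fatou's lemma thus give $\liminf_jg_{y_j,z}(\bB_\sigma)\ge G_\sigma$. Letting $j\to\infty$ in~\eqref{eq:chord}, we obtain $M_\sigma\ge G_\sigma-\psi_*(x)$.
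\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
If $\tau$ is optimal, Corollary~\ref{co:EL} provides a dual optimizer $(M,\psi)$ with $\psi=\psi^\zeta$ $\nu$-a.e. Then $(M,\psi^\zeta_*)\in\cD(G)$ by Lemma~\ref{le:version}, and \eqref{eq:test} follows from Proposition~\ref{pr:duality}(ii). Conversely, \eqref{eq:test} implies that $E[G_\sigma]\le\nu(\psi^\zeta_*)\le\nu(\psi^\zeta)=E[G_\tau]$ for all $\sigma\in\cR(\nu)$.
\end{proof}

We turn to uniqueness. As in classical transport, it follows from the formula when the derivative of the reward is injective in a suitable sense. The condition below is a path-dependent relative of the stochastic twist condition of~\cite{GKP2}.

\begin{theorem}\label{th:twist}
Let $\nu(\{0\})=0$ and let $G$ satisfy Assumption~\ref{as:Lip} and have Borel subgradients $(\lambda^f,\theta^f)$. Suppose that there is a Borel function $\varsigma:S\to\{-1,1\}$ such that
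\begin{equation}\label{eq:twist}
  \varsigma(f)\int_0^t(\theta^{f'}_s-\theta^f_s)\,ds>0
\end{equation}
whenever $f=(\omega,t)$ with $t>0$ and $f'$ is a proper extension of $f$. Then there is at most one primal optimizer, and it is non-randomized.
\end{theorem}

\begin{proof}
Let $\tau,\tau'$ be primal optimizers and $(M,\psi)$ a dual optimizer. Note that $\tau>0$ a.s. Fix $i\in\{-1,1\}$ and let $A=\{\tau<\tau',\ \varsigma(\bB_\tau)=i\}\in\cF_{\tau\wedge\tau'}$. Define the stopping times
\[
  \sigma=\tau'\mathbf 1_A+\tau\mathbf 1_{A^c},\qquad\sigma'=\tau\mathbf 1_A+\tau'\mathbf 1_{A^c}.
\]
The expectations of $G-\psi(B)$ at $\sigma$ and $\sigma'$ are nonpositive and add up to zero. Hence $\sigma$ is tight, and $\sigma\ge\tau$.

By Theorem~\ref{th:main}(ii), the martingales~\eqref{eq:defM} associated with $\sigma$ and $\tau$ coincide on $[0,\tau]$. Taking the covariation with $B$ twice, we see that the two processes $\Theta$ coincide a.e.\ on $[0,\tau]$. Lemma~\ref{le:proj} with $H'=\mathbf 1_{[0,\tau]}$ yields
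\[
  E\int_0^\tau(\theta^{\bB_\sigma}_s-\theta^{\bB_\tau}_s)\,ds=0 .
\]
The inner integral vanishes on $A^c$ and has the strict sign $i$ on $A$, so that $P(A)=0$. By symmetry, $\tau=\tau'$ a.s.

For each $r$, the stopping time $\tau'(\omega,u)=\tau(\omega,u+r\bmod1)$ is also optimal, hence equal to $\tau$ a.s. By Fubini's theorem, $\tau$ does not depend on $u$.
\end{proof}

Condition~\eqref{eq:twist} holds for $G=g(t)+H$ if $g\in C^1$ is strictly convex or strictly concave and $H$ is invariant under changes of the clock and has Borel subgradients. It also holds for the self-interaction energies $G=\pm\int_0^t\int_0^tw(\omega_r-\omega_s)\,dr\,ds$, where $w>0$ is even and $w,w'$ are bounded and continuous; here one can take $p=5$ and $\theta_s=\pm2\int_0^tw(\omega_s-\omega_r)\,dr$.

\section{Stability}\label{se:stability}

The constant in Proposition~\ref{pr:variation} does not depend on the embedding. This leads to quantitative statements under a one-sided second-order condition.

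\begin{assumption}\label{as:semiconvex}
The reward is \emph{semiconvex}: it has Borel subgradients $\zeta^f$ such that for all $f$ and $v$,
\[
  G^f(v)\ge G(f)+\langle\zeta^f,v\rangle-\kappa(N(f)+\|v\|)^{p-2}\|v\|^2 .
\]
\end{assumption}

For large $p$, this covers $g(t)$ when $g$ is $C^2$ with $g''$ of polynomial growth, or convex and locally Lipschitz with polynomial growth. It also covers nondecreasing convex functions, of polynomial growth, of the maximum, the range or the maximal drawdown, and sums of such rewards. For $\tau\in\cR(\nu)$ we write $M^\tau$ and $\psi^\tau$ for \eqref{eq:defM} and \eqref{eq:defpsi} with $\zeta=\zeta^{\bB_\tau}$. In this section, $C$ depends only on $p$, $\kappa$ and the $p$-th moment of $\nu$.

\begin{theorem}\label{th:stable}
Let Assumptions~\ref{as:Lip} and~\ref{as:semiconvex} hold. Let $\tau\in\cT(\nu)$ and $(M,\psi)\in\cD(G)$ have duality gap $\delta=\nu(\psi)-E[G_\tau]\le1$. Then there is $c\in\R$ such that
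\[
  E\big[|M_\tau-cB_\tau-M^\tau_\tau|\big]+\|\psi+c\,\id-\psi^\tau\|_{L^1(\nu)}\le C\sqrt\delta .
\]
\end{theorem}

\begin{proof}
Let $F$ be $\cF^B_\tau$-measurable with $|F|\le1$ and $E[F]=E[FB_\tau]=0$. Then $F\in\cA$, since $(F,B_\tau)$ is independent of $U$. Proposition~\ref{pr:variation}, Assumption~\ref{as:semiconvex} and Lemma~\ref{le:IBP} give, for $0<\eps\le1/2$,
\begin{equation}\label{eq:lower}
  E[G_{\tau^\eps}]\ge E[G_\tau]+\eps E[F(G_\tau-M^\tau_\tau)]-C\eps^2 .
\end{equation}
On the other hand, $E[G_{\tau^\eps}]\le\nu(\psi)+\eps E[F\psi(B_\tau)]$. The $\cF^B_\tau$-measurable random variable $R=G_\tau-M^\tau_\tau-\psi(B_\tau)$ therefore satisfies $E[FR]\le\delta/\eps+C\eps$. Choosing $\eps=\sqrt\delta/2$, or letting $\eps\downarrow0$ if $\delta=0$, we obtain $E[FR]\le C\sqrt\delta$.

By the Hahn--Banach theorem, the supremum of $E[FR]$ over these $F$ is the $L^1$-distance from $R$ to the span of $1$ and $B_\tau$. Since $E[R]=-\delta$, the constant term can be dropped, and
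\[
  E[|R-cB_\tau|]\le C\sqrt\delta
\]
for some $c$. Conditioning on $B_\tau$ gives the bound on $\psi$. Finally, $R=M_\tau-M^\tau_\tau-Y$ where $Y=M_\tau+\psi(B_\tau)-G_\tau$ is nonnegative with $E[Y]\le\delta$. This gives the bound on $M$.
\end{proof}

In the next statement we indicate the target by writing $\bS_\nu(G)$. No primal optimizer is assumed to exist.

\begin{corollary}\label{co:stable}
Let Assumptions~\ref{as:Lip} and~\ref{as:semiconvex} hold, let $G$ be lower semicontinuous in time, and let $(M,\psi)$ be a dual optimizer.
\begin{enumerate}
\item If $(M',\psi')\in\cD(G)$ and $\delta=\nu(\psi')-\bS_\nu(G)\le1/2$, then
\[
  \min_{c\in\R}\|\psi'-\psi-c\,\id\|_{L^1(\nu)}\le C\sqrt\delta .
\]
\item If $\nu'$ is a centered distribution with $|d\nu'/d\nu-1|\le\eps\le1/2$, then
\[
  -C\eps^2\le\bS_{\nu'}(G)-\bS_\nu(G)-\int\psi\,d(\nu'-\nu)\le0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
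By Proposition~\ref{pr:duality}(iii) there are $\tau_n\in\cT(\nu)$ with $E[G_{\tau_n}]\to\bS_\nu(G)$. For~(i), apply Theorem~\ref{th:stable} to $\tau_n$ and each of the two dual elements, use the triangle inequality, and let $n\to\infty$.

The upper bound in~(ii) is Proposition~\ref{pr:duality}(ii). For the lower bound, write $\nu'=(1+\eps\phi)\nu$ and take $F=\phi(B_{\tau_n})$ in~\eqref{eq:lower}, to get
\[
  \bS_{\nu'}(G)\ge E[G_{\tau_n}]+\eps\,\nu(\phi\psi^{\tau_n})-C\eps^2 .
\]
Since $\nu(\phi\,\id)=0$, Theorem~\ref{th:stable} shows that $\nu(\phi\psi^{\tau_n})\to\nu(\phi\psi)$.
\end{proof}

\section{Barrier Embeddings}\label{se:barrier}

This section relates our results to the variational condition of~\cite{CK1,BNS}. Let $G_t=g(t,B_t)$, where $g$ is Borel, $|g(0,x)|\le C(1+|x|^p)$, and $g$ is Lipschitz in $t$ uniformly in $x$. We assume that the one-sided time derivatives exist and satisfy $\partial_t^-g\le\partial_t^+g$. Then $\lambda=0$ and $\theta_s=\partial^+_tg(\tau,B_\tau)$ define a subgradient $\zeta$ along any $\tau\in\cR$.

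Let $D\subseteq(0,\infty)\times\R$ be open and $\tau=\inf\{t>0:(t,B_t)\notin D\}$. We suppose that $D$ has no superfluous part: every nonempty open subset of $D$ is visited before $\tau$ with positive probability. Nothing is assumed about the shape or the boundary of $D$. With $E_{t,x}$ denoting the expectation for the process started at $(t,x)$, the bounded function
\[
  h(t,x)=E_{t,x}[\partial_t^+g(\tau,B_\tau)]
\]
is smooth on $D$ and solves $\partial_th+\frac12\partial_{xx}h=0$. As a consequence, for each $y\in\R$ the differential form
\[
  \chi_y=\big(h-(x-y)\partial_xh\big)\,dt+2(x-y)h\,dx
\]
is closed. It can thus be integrated along any continuous curve in $D$.

\begin{proposition}\label{pr:contour}
Suppose that the exit time $\tau$ belongs to $\cR(\nu)$ and is optimal.
\begin{enumerate}
\item We have $\oint_\gamma\chi_y=0$ for every closed curve $\gamma$ in $D$ and every $y\in\R$.
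\item For almost every Brownian path the following holds with $y=B_\tau$. If a curve $\gamma$ starts at a point $(t,y)\in D$, runs in $D$, and ends by following $(s,B_s)$ as $s\uparrow\tau$, then the improper integral of $\chi_y$ along $\gamma$ exists and
\begin{equation}\label{eq:contour}
  \int_\gamma\chi_y\le g(\tau,y)-g(t,y).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By Corollary~\ref{co:EL} there is a dual optimizer $(M,\psi)$ with $M=M^\zeta$ on $[0,\tau]$. Let $Y=g(\tau,B_\tau)-\psi(B_\tau)=M_\tau$. The functions $E_{t,x}[Y^\pm]$ are increasing limits of bounded solutions of the backward heat equation on $D$, and they are finite on a dense set because $Y\in L^1$. By Harnack's inequality they are finite and smooth solutions, and so is their difference $m$. The Markov property gives $M^\zeta_t=m(t,B_t)$ for $0<t<\tau$.

Taking the covariation with $B$ twice, we find $Z^\zeta_t=\partial_xm(t,B_t)$ and $-2h(t,B_t)=\partial_{xx}m(t,B_t)$ for $0<t<\tau$. Since all open subsets are visited, $\partial_{xx}m=-2h$ and hence $\partial_tm=h$ on $D$. It follows that
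\[
  \chi_y=d\big(m-(x-y)\partial_xm\big),
\]
which proves (i).

For any $(t,x)\in D$, the process visits level $x$ with positive probability at a time before $\tau$ that is as close to $t$ as we wish. Thus $M+\psi(B)\ge G$ and continuity in $t$ imply $m(t,x)+\psi(x)\ge g(t,x)$. As $Z^\zeta$ is bounded on $[0,\tau]$ along each path,
\[
  \int_\gamma\chi_y=\lim_{s\uparrow\tau}\big(M^\zeta_s-(B_s-y)Z^\zeta_s\big)-m(t,y)=g(\tau,y)-\psi(y)-m(t,y),
\]
and (ii) follows.
\end{proof}

On the horizontal line $\{x=y\}$ the form $\chi_y$ reduces to $h\,dt$. For a cave $D=\{l(x)<t<r(x)\}$, and with $\gamma$ replaced by a horizontal segment across the cave, \eqref{eq:contour} takes the form of the two inequalities of \cite[Theorem~6.5]{BNS}. These compare $\int_{l(y)}^{r(y)}h(t,y)\,dt$ with $g(r(y))-g(l(y))$, and the direction depends on the side where paths are stopped. Part~(i) is automatic when $D$ is simply connected. If the stopping set has an island, it imposes further conditions, such as $\oint(2h\,dx-\partial_xh\,dt)=0$ around the island.

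\section{Counterexamples}\label{se:counter}

In all four examples, $\nu$ is the standard normal distribution, so that $J=\R$ and $\tau\equiv1$ belongs to $\cT(\nu)$.

\begin{example}[Uniqueness requires a subgradient]
Let $G_t=-|t-1|$, which satisfies Assumption~\ref{as:Lip} with $p=2$. Then $\tau$ is optimal, and for each $a\in[-1,1]$ the pair $M_t=a(t-B_t^2)$, $\psi(x)=a(x^2-1)$ is a dual optimizer. These pairs correspond to the generalized gradients $\lambda=0$, $\theta\equiv a$. Thus one generalized gradient cannot serve for all dual optimizers in Theorem~\ref{th:main}(i).
\end{example}

\begin{example}[H\"older continuity is not enough]\label{ex:holder}
Let $\phi(x)=\sum_{n\ge0}2^{-n}\cos(2^nx)$. This function is H\"older continuous of every order below one and is not of bounded variation on any interval. For $G_t=\int_0^t\phi(B_s)\,ds$, the functions $G^f$ are locally H\"older continuous of every order below one. If $\Psi''=\phi$ and $\Psi(0)=0$, It\^o's formula shows that every embedding is optimal and that $M=-2\int\Psi'(B)\,dB$, $\psi=2\Psi$ is a dual optimizer.

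Its integrand is not a semimartingale on $[0,1]$. Otherwise, by the equivalence of the laws of Brownian segments and the strong Markov property, $\Psi'(B)$ would be a semimartingale on $\R_+$ for every starting point. By~\cite{CJPS}, $\Psi'$ would then be a difference of convex functions, which it is not. So the conclusion of Theorem~\ref{th:main}(i) fails.
\end{example}

\begin{example}[The first-order conditions are not sufficient]
Let $G_t=((t-1)^+)^2$ and $p=4$. Along $\tau$ we have $\zeta=0$, $M^\zeta=0$ and $\psi^\zeta=0$. Both \eqref{eq:EL} and the inequality in Corollary~\ref{co:EL} hold. However, every other embedding exceeds $1$ with positive probability and has a strictly larger reward. The test~\eqref{eq:test} detects this with $\sigma\equiv2$.
\end{example}

\begin{example}[The square root is sharp]
The reward $G_t=-(t-1)^2$ satisfies Assumptions~\ref{as:Lip} and~\ref{as:semiconvex} with $p=4$. The stopping time $\tau$ is optimal and $\psi^\tau=0$. For $a>0$, the pair $M_t=2a(t-B_t^2)$, $\psi(x)=2a(x^2-1)+a^2$ belongs to $\cD(G)$ and has duality gap $a^2$. Its distance in $L^1(\nu)$ from the linear functions is of order $a$ as $a\to0$. Hence the exponent in Theorem~\ref{th:stable} and Corollary~\ref{co:stable}(i) cannot be improved.
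\end{example}

\appendix

\section{Appendix: Duality for Rewards of Either Sign}\label{se:appendix}

We deduce Proposition~\ref{pr:duality} from the following published results. Let $\cD_0(G)$ be the set in Definition~\ref{de:dual} with $C=0$.
\begin{enumerate}
\item[(a)] If $G\ge0$ is Borel and $\bS(G)<\infty$, there is $(M,\psi)\in\cD_0(G)$ with $\nu(\psi)=\bS(G)$; see \cite[Corollary~4.10 and Theorem~5.5]{BNS}.
\item[(b)] If $(M,\psi)\in\cD_0(0)$ and $\psi^{**}$ is the convex envelope of $\psi$ on $J$, then $(M,\psi^{**})\in\cD_0(0)$; see \cite[Lemma~4.6]{BNS}.
\item[(c)] If $G\ge0$ is finite, Borel and lower semicontinuous in time, the suprema over $\cR(\nu)$ and $\cT(\nu)$ agree; see \cite[Theorem~2.3]{BNS}.
\item[(d)] If $G$ is upper semicontinuous and bounded above, a primal optimizer exists; see \cite[Theorem~1.1]{BCH}.
\end{enumerate}

\begin{lemma}\label{le:L}
There are a continuous function $L$ on $S$, which defines a local martingale with $L_0=0$, and a function $\psi_0(x)=C(1+|x|^p)$ such that
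\[
  N^p-\psi_0(B)\le L\le CN^p .
\]
\end{lemma}

\begin{proof}
Let $L^1=(p-1)\bar B^p-p\bar B^{p-1}B$, where $\bar B$ is the running maximum, and let $L^2$ be the same process for $-B$. With $r=p/2-1\ge0$, let
\[
  L^3_t=\int_0^t(1+s)^rds-(1+t)^rB_t^2+r\int_0^t(1+s)^{r-1}B_s^2\,ds .
\]
By It\^o's formula these are local martingales, and each is bounded in modulus by a multiple of $N^p$. Young's inequality gives $L^1\ge\frac12\bar B^p-C|B|^p$, the analogous bound for $L^2$, and $L^3_t\ge\frac1p(1+t)^{p/2}-C(1+|B_t|^p)$. A large multiple of $L^1+L^2+L^3$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:duality}]
For $\sigma\in\cR$, the process $L_{\cdot\wedge\sigma}$ is dominated by a multiple of $N_\sigma^p\in L^1$, so that $E[L_\sigma]=0$.

We start with (ii). If $(M,\psi)\in\cD(G)$, then $(M+C'L,\psi+C'\psi_0)\in\cD_0(0)$ for a large constant $C'$. By~(b), there is a convex function $\varphi\le\psi+C'\psi_0$ on $J$ with
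\[
  M\ge-C'L-\varphi(B)\quad\mbox{on }\cup_n[0,T_n].
\]
As $\varphi$ has an affine minorant, $\psi$ has a continuous minorant with growth of order $p$. Let $\sigma\in\cR$ with $E[\psi(B_\sigma)^+]<\infty$. Then $B_\sigma\in J$, and $\psi(B_\sigma)$ and $\varphi(B_\sigma)$ are integrable. The uniformly integrable martingale $B_{\cdot\wedge\sigma}$ stays in $J$ and is absorbed at its endpoints, so that $[0,\sigma]\subseteq\cup_n[0,T_n]$. This gives $M+\psi(B)\ge G$ on $[0,\sigma]$. By Jensen's inequality, $\varphi(B_{t\wedge\sigma})\le E[\varphi(B_\sigma)|\cF_t]$. The local martingale $M_{\cdot\wedge\sigma}$ is thus bounded below by a uniformly integrable martingale, and hence is a closed supermartingale.

For (i), apply (a) to $G+\kappa(L+\psi_0(B))\ge0$, whose value is $\bS(G)+\kappa\nu(\psi_0)<\infty$. If $(M',\psi')$ is the resulting pair, then $(M'-\kappa L,\psi'-\kappa\psi_0)$ belongs to $\cD(G)$ and has cost $\bS(G)$. It is optimal by~(ii).

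For (iii), apply (d) to $G-\kappa(L+\psi_0(B))\le0$ and (c) to $G+\kappa(L+\psi_0(B))\ge0$. On $\cR(\nu)$, the expectations of these rewards differ from that of $G$ by constants.
\end{proof}

\end{document}
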